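\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Cost}{\texttt{Cost}}
\newcommand{\Best}{\texttt{BestStep}}

\title{Steering a random walk to cover an undirected graph\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\eps$-time-biased random walk, in which a controller chooses each step with probability $\eps$ and tries to reach all unvisited vertices as soon as possible.
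Haslegrave, Sauerwald and Sylvester proved that optimal control of this walk is \PSPACE-complete on directed graphs.
For undirected graphs they proved \NP-hardness and conjectured \PSPACE-hardness.
We prove their conjecture, for every fixed rational $\eps\in(0,1)$ and on graphs of maximum degree three.
As in the fair games of Akash and Gajane, a choice subject to a probability floor $\alpha$ has value $(1-\alpha)\min+\alpha\,\mathrm{mean}$.
We show that a junction of three long undirected paths makes an effectively irreversible choice of this form, with $\alpha=2(1-\eps)/(2+\eps)$, and that a sequence of such choices can simulate an interactive proof.
The reduction also shows that approximating the remaining cover time of an $n$-vertex graph within an additive $n^{1-\delta}$ is \PSPACE-hard for every $\delta>0$.
The same hardness results hold for the two-choice random walk.
\end{abstract}

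\section{Introduction}
\label{sec:intro}

The biased random walk of \citet{azar1996} is a basic model of limited control over a random process.
At each step a controller picks the next vertex with probability $\eps$, and otherwise the walk moves to a uniformly random neighbor.
When the controller may use the history of the walk, the process is called the \emph{$\eps$-time-biased random walk} ($\eps$-TBRW).
Much is now known about how fast it can cover a graph: linear time suffices on bounded-degree regular expanders \citep{olesker2024}, and time $n^{1+o(1)}$ suffices on all bounded-degree graphs \citep{bukh2026}.

Less is known about computing the best strategy.
Optimal strategies for hitting one target can be found in polynomial time \citep{azar1996}.
For covering, \citet{haslegrave2022} consider two problems: deciding which of two neighbors is the better next step, and deciding whether the remaining cover time is below a threshold.
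They prove that both are \PSPACE-complete on \emph{directed} graphs.
On undirected graphs, which are the setting of all the bounds above, they prove \NP-hardness and conjecture \PSPACE-hardness.

The difficulty is that an undirected graph has no one-way gadgets.
A reduction from a game against nature needs random outcomes that the controller must accept, and decisions that it can enforce.
In an undirected graph the controller can walk back and undo an outcome it dislikes.
If the stakes are so low that walking back does not pay, it cannot enforce its own decisions either.

\paragraph{Technical approach.}
We keep the stakes low and give up the distinction between the two kinds of move.
Every move will be a choice between two options, each of which must receive probability at least $\alpha/2$.
This is the fairness constraint of \citet{akash2026}.
They split a constrained strategy into a uniform part and a free part, and absorb the uniform part into the payoffs (Section~\ref{sec:reparam}).
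Our proof has two main steps.
First, we solve the optimality equation at a junction of long paths and find that it reduces to their formula for the fair value.
Second, starting from an unconstrained game, we change the payoff so that the fair game simulates it.
The free part of each move carries the messages of a prover, and the uniform part supplies the challenges of a verifier.

\paragraph{Contributions.}
\begin{enumerate}
\item We show that the value of a one-player game in which every bit is chosen under a probability floor is \PSPACE-hard to approximate (Section~\ref{sec:bits}), and that a controlled walk on a subdivided graph makes choices of this kind (Section~\ref{sec:walks}).
\item We prove that choosing the best next step is \PSPACE-hard on undirected graphs of maximum degree three (Theorem~\ref{thm:step}). This settles the conjecture of \citet{haslegrave2022}.
\item We prove that the remaining cover time is \PSPACE-hard to approximate within an additive $n^{1-\delta}$ (Theorem~\ref{thm:cost}). For the $\eps$-TBRW this exponent is optimal. Both theorems also apply to the choice random walk of \citet{georgakopoulos2022}.
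\end{enumerate}

\section{Problem setup}
\label{sec:setup}

\subsection{Controlled walks and the covering problem}

Our walks take place on simple connected undirected graphs $G$ of maximum degree three.
A \emph{controlled walk} is specified by a probability vector $w^d=(w^d_1,\dots,w^d_d)$ for each $d\in\{1,2,3\}$.
At a vertex of degree $d$ the controller ranks the neighbors, using the history and private randomness if it wishes.
The walk then moves to the neighbor of rank $i$ with probability $w^d_i$.

\begin{assumption}[Partial control]
\label{ass:w}
The vectors $w^d$ are fixed and rational, with $w^2_1>w^2_2>0$ and $w^3_1>w^3_2\ge w^3_3>0$.
\end{assumption}

This assumption is in force throughout, and constants in $O(\cdot)$ depend only on these vectors. We write
\begin{equation}
\label{eq:params}
\theta:=w^2_1-w^2_2,\qquad r:=\frac{1-\theta}{1+\theta},\qquad S:=\frac1{1-r}=\frac{1+\theta}{2\theta},\qquad \alpha:=\frac{2w^3_2}{w^3_1+w^3_2}.
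\end{equation}
Thus $\theta,r,\alpha\in(0,1)$ and $S>1$.

\begin{example}[The two standard walks]
\label{ex:walks}
The $\eps$-TBRW has $w^d=\frac{1-\eps}{d}\ind+\eps e_1$, so $\theta=\eps$ and $\alpha=2(1-\eps)/(2+\eps)$.
In the choice random walk the controller picks one of two independent uniform neighbors.
It is optimal to pick the one of lower remaining cost, which amounts to a ranking with $w^2=(\frac34,\frac14)$ and $w^3=(\frac59,\frac39,\frac19)$.
Here $\theta=\frac12$ and $\alpha=\frac34$.
\end{example}

\begin{definition}[Remaining cover time]
For a vertex $x$ and a set $U$ of \emph{targets}, $V(x,U)$ is the least expected time in which the walk started at $x$ can visit every vertex of $U$.
\end{definition}

We have $V(x,\emptyset)=0$ and $V(x,U)=V(x,U\setminus\{x\})$, and $V$ is non-decreasing in $U$.
Every neighbor has probability bounded away from zero, so every strategy finishes in finite expected time.
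By the standard theory of stochastic shortest paths \citep{bertsekas1991}, for $x\notin U\ne\emptyset$,
\begin{equation}
\label{eq:bellman}
V(x,U)=1+\sum_{i=1}^{d}w^d_i\,V(y_i,U),
\end{equation}
where $y_1,\dots,y_d$ are the neighbors of $x$ in non-decreasing order of $V(\cdot,U)$.
This order minimizes the right-hand side, and always ranking in this order is an optimal strategy.

\begin{definition}[Covering problems of \citealp{haslegrave2022}]
An instance consists of a graph $G$, a current vertex $x$, and a set $U$ of unvisited vertices whose complement is connected and contains $x$.
\Cost\ asks whether $V(x,U)<C$ for a given rational $C$.
\Best\ asks whether $V(y,U)<V(y',U)$ for two given neighbors $y,y'$ of $x$.
\end{definition}

In our instances $U$ is a set of leaves, so its complement is automatically connected.

\subsection{Reparametrization: the fair minimum}
\label{sec:reparam}

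Let $\F_\alpha$ be the set of distributions on two options that give each option probability at least $\alpha/2$.
We need the two-action case of the reduction of \citet{akash2026}, stated for costs.

\begin{lemma}[Absorbing the floor; \citealp{akash2026}]
\label{lem:reparam}
The elements of $\F_\alpha$ are the vectors $p=\frac\alpha2\ind+(1-\alpha)\widetilde p$ with $\widetilde p$ an arbitrary distribution. For $B=(B_0,B_1)\in\R^2$,
\[
\min_{p\in\F_\alpha}p^\top B\;=\;M_\alpha(B_0,B_1):=(1-\alpha)\min\{B_0,B_1\}+\alpha\,\frac{B_0+B_1}{2}.
\]
\end{lemma}

\begin{proof}
The first claim follows by subtracting the floor and rescaling.
It gives $p^\top B=\widetilde p^{\top}\widetilde B$, where $\widetilde B_i=(1-\alpha)B_i+\alpha(B_0+B_1)/2$. The minimum is the smaller entry of $\widetilde B$.
\end{proof}

The \emph{fair minimum} $M_\alpha$ commutes with adding a constant to both arguments and is $1$-Lipschitz in the maximum norm.

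\subsection{Fair bit games}

\begin{definition}[Fair bit game]
Let $f:\{0,1\}^N\to\R$. A player produces $z_1,\dots,z_N$ in order, drawing each bit from a distribution in $\F_\alpha$ that may depend on the earlier bits, and then pays $f(z)$.
We write $v_f(y)$ for the least expected payment after the prefix $y$.
We call $f$ \emph{low-stakes} if $|v_f(y0)-v_f(y1)|\le1$ for all $y$ of length less than $N$.
\end{definition}

By Lemma~\ref{lem:reparam} and backward induction,
\begin{equation}
\label{eq:bitgame}
v_f(z)=f(z)\quad(|z|=N),\qquad v_f(y)=M_\alpha\bigl(v_f(y0),v_f(y1)\bigr)\quad(|y|<N).
\end{equation}

\section{Hardness of fair bit games}
\label{sec:bits}

We use the interactive proof for quantified Boolean formulas, whose truth is \PSPACE-complete to decide.

\begin{lemma}[\citealp{shamir1992,shen1992}]
\label{lem:ip}
Given a closed quantified Boolean formula $\varphi$, one can compute integers $R,\Delta\le\mathrm{poly}(|\varphi|)$ with the following property.
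For every $\beta$ of the form $2\cdot3^j$, one can build in time $\mathrm{poly}(|\varphi|,\beta)$ a circuit that accepts or rejects transcripts $(m_1,\rho_1,\dots,m_R,\rho_R)$, with messages $m_i\in\{0,1\}^{(\Delta+1)\beta}$ and challenges $\rho_i\in\{0,1\}^\beta$, such that:
\begin{enumerate}
\item[(i)] If $\varphi$ is true, there is a rule for choosing $m_i$ from $\rho_1,\dots,\rho_{i-1}$ under which every transcript is accepted.
\item[(ii)] If $\varphi$ is false, each partial transcript ending in $m_i$ determines at most $\Delta$ \emph{lucky} values of $\rho_i$, and every accepted transcript contains a lucky challenge.
\end{enumerate}
\end{lemma}

This is Shen's protocol over the field $\mathbb F_2[X]/(X^\beta+X^{\beta/2}+1)$, and (ii) is its usual soundness argument.
A message lists the coefficients of a polynomial of degree at most $\Delta$.
If that polynomial is not the correct one, the lucky challenges are the points where the two agree.

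\begin{proposition}[Reduction to a fair bit game]
\label{prop:bits}
Fix an integer $k\ge1$. From $\varphi$ one can build in polynomial time a Boolean circuit with $k$ outputs whose sum $f$ is low-stakes and satisfies
\[
v_f(\emptyset)\le k/4\ \text{ if $\varphi$ is true},\qquad v_f(\emptyset)\ge3k/4\ \text{ if $\varphi$ is false}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (The payoff for $k=1$).}
Take the least $\beta=2\cdot3^j$ with $R\Delta(1-\alpha/2)^\beta\le\frac14$.
Then take the least odd $\mu$ with $R(\Delta+1)\beta\,e^{-\mu(1-\alpha)^2/2}\le\frac14$.
Read $z$ from left to right as a transcript, in which a challenge bit is one bit of $z$ and a message bit is the majority of $\mu$ consecutive bits of $z$.
Let $f(z)=0$ if the transcript is accepted, and $f(z)=1$ otherwise.

\emph{Step 2 (The free part sends the messages).}
Let $\varphi$ be true. During each block of $\mu$ bits, the player puts all of $\widetilde p$ on the message bit prescribed by Lemma~\ref{lem:ip}(i).
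Each bit of the block is then correct with probability $1-\alpha/2$, independently.
By Hoeffding's inequality the majority is wrong with probability at most $e^{-\mu(1-\alpha)^2/2}$.
A union bound gives $v_f(\emptyset)\le\frac14$.

\emph{Step 3 (The uniform part protects the challenges).}
Let $\varphi$ be false. Under any strategy and given any past, a challenge takes any particular value with probability at most $(1-\alpha/2)^\beta$.
So a lucky challenge occurs with probability at most $\frac14$, and $v_f(\emptyset)\ge\frac34$.

\emph{Step 4 (General $k$).}
Add $k$ copies of this payoff on consecutive disjoint blocks of bits.
Since $M_\alpha$ commutes with adding constants, the sum of the $k$ value functions satisfies \eqref{eq:bitgame}, so it equals $v_f$.
Each bit affects only one summand, and that summand lies in $[0,1]$. Hence $f$ is low-stakes.
\end{proof}

\section{Controlled walks on subdivided graphs}
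\label{sec:walks}

A \emph{skeleton} is a connected simple graph $H$ with $h\ge4$ vertices, all of degree $1$ or $3$.
Let $G$ be obtained by replacing each edge $ab$ of $H$ by a path of length $\ell_{ab}\ge L$, where $L$ exceeds a sufficiently large constant.
In this section $U$ is a non-empty set of leaves of $H$. Put
\[
W:=\theta V,\qquad \eta:=r^{L/4}.
\]
The \emph{slope} from a vertex $x$ of $G$ to a neighbor $y$ is $W(y,U)-W(x,U)$.
If $x\notin U$ has slopes $g_{(1)}\le\dots\le g_{(d)}$, then \eqref{eq:bellman} reads
\begin{equation}
\label{eq:slopes}
\theta+\sum_{i=1}^d w^d_i\,g_{(i)}=0.
\end{equation}
In particular, $g_{(1)}\le-\theta$.

\subsection{Slopes along a long edge}

Fix an oriented edge $ab$ of $H$, with path $a=x_0,x_1,\dots,x_\ell=b$ in $G$, and let $g_i$ be the slope from $x_{i-1}$ to $x_i$.
Define the \emph{initial slope} and the \emph{slack} of the edge by
\[
g(a,b):=g_1,\qquad t(a,b):=W(b,U)+\ell-W(a,U)=\sum_{i=1}^{\ell}(g_i+1).
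\]

\begin{lemma}[Slope recursion]
\label{lem:rec}
For $1\le i<\ell$ we have $g_{i+1}=\psi(g_i)$, where
\[
\psi(g):=\max\bigl\{\,r(g+1)-1,\;\;1+(g-1)/r\,\bigr\}.
\]
The first term is the maximum for $g\le\theta$ and the second for $g\ge\theta$.
The optimal strategy at $x_i$ prefers $x_{i+1}$ if $g_i<\theta$, and prefers $x_{i-1}$ if $g_i>\theta$.
\end{lemma}

\begin{proof}
The slopes at $x_i$ are $g_{i+1}$ and $-g_i$, and $w^2=(\frac{1+\theta}2,\frac{1-\theta}2)$.
Under the two possible rankings, the left side of \eqref{eq:slopes} equals
\[
\tfrac{1+\theta}{2}\bigl[(g_{i+1}+1)-r(g_i+1)\bigr]\qquad\text{or}\qquad\tfrac{1-\theta}{2}\bigl[(g_{i+1}-1)-(g_i-1)/r\bigr].
\]
The smaller of these is zero, which is the recursion.
Both terms of $\psi$ equal $-\theta$ at $g=\theta$, and the second is steeper.
Finally, $W(x_{i+1},U)-W(x_{i-1},U)=g_i+\psi(g_i)$ has the sign of $g_i-\theta$.
\end{proof}

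\begin{lemma}[Slopes are bounded]
\label{lem:bounded}
Every slope has absolute value at most $12$, and every initial slope is at most $1+12r^{L-1}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the largest absolute value of a slope.
Since $\psi$ is increasing, $g_1,\dots,g_\ell$ is a monotone sequence, and $g_\ell=-g(b,a)$. So $\Gamma$ is attained by an initial slope.
Iterating $g_i-1\le r(g_{i+1}-1)$ gives $g(a,b)\le1+r^{L-1}\Gamma\le1+\Gamma/6$.

It remains to bound initial slopes from below.
If $a\notin U$, then \eqref{eq:slopes} gives $w^d_1g_{(1)}\ge-2-\Gamma/6$. As $w^d_1\ge\frac13$, all slopes at $a$ are at least $-6-\Gamma/2$.
If $a\in U$, then $a$ is a leaf, so $V(a,U)\le1+V(x_1,U)$ and its slope is at least $-\theta$.
Hence $\Gamma\le6+\Gamma/2$.
\end{proof}

\begin{lemma}[Slope and slack]
\label{lem:slack}
Write $g=g(a,b)$ and $t=t(a,b)$.
\begin{enumerate}
\item[(i)] If $g\le\theta$, then $t=S(g+1)(1-r^\ell)$.
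\item[(ii)] If $g\ge\theta$, then $t\ge S(\theta+1)(1-r^\ell)$.
\item[(iii)] If $t\ge L/2$, then $g=1+O(\eta)$, and $g_i>\theta$ for all $i\le L/4-S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\psi$ sends $(-\infty,\theta]$ into itself, so in (i) we have $g_i+1=r^{i-1}(g+1)$ for all $i$.
Part (ii) follows because $t$ is an increasing function of $g$.

For (iii), Lemma~\ref{lem:bounded} gives the upper bound on $g$.
If $g\ge1$, then all $g_i\ge1$ and we are done. Otherwise all $g_i<1$.
The indices with $g_i>\theta$ form an initial segment $1,\dots,j$.
They contribute at most $2j$ to $t$, and the remaining indices contribute at most $S(\theta+1)\le2S$.
So $j\ge L/4-S$, and $1-g=r^{j-1}(1-g_j)\le r^{j-1}=O(\eta)$.
\end{proof}

\subsection{The junction rule}

From now on, every $\ell_{ab}$ is $L$ or $L+1$, and $L=C_0h$ for a sufficiently large integer constant $C_0$.
The constants in $O(\cdot)$ do not depend on $C_0$.
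Let $\tau(a,U)\le2h$ be the least number of edges in a walk in $H$ that starts at $a$ and visits all of $U$.
For $a\notin U$, call the edge $ab$ \emph{tight} at $(a,U)$ if $\tau(b,U)=\tau(a,U)-1$.

\begin{lemma}[First-order behavior]
\label{lem:first}
For every vertex $a$ of $H$ we have $|W(a,U)-L\tau(a,U)|\le24Sh$.
If $a\notin U$ and $ab$ is not tight, then $t(a,b)\ge L/2$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:bounded} and~\ref{lem:slack}, every slack is at least $-11S$.
Thus $W(a,U)\le W(b,U)+L+12S$ for every edge $ab$.
Apply this along a shortest walk, deleting targets as they are reached, to get $W(a,U)\le(L+12S)\tau(a,U)$.

Conversely, every $a\notin U$ has an edge $ab$ of negative initial slope.
Its slack is at most $S$, so $W(a,U)\ge W(b,U)+L-S$.
Follow such edges, again deleting targets as they are reached.
Since $W\ge0$ this process stops, and it can stop only when no target is left.
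Hence $W(a,U)\ge(L-S)\tau(a,U)$, and the first claim follows.

If $ab$ is not tight, then $\tau(b,U)\ge\tau(a,U)$. So $t(a,b)\ge L-48Sh\ge L/2$.
\end{proof}

To first order, then, the controller solves a traveling salesman problem.
The next result describes what happens when that problem has a tie.

\begin{proposition}[A junction computes a fair minimum]
\label{prop:junction}
There are rational constants $c_1,c_3,c_*$ with the following property.
Let $a\notin U$ be a vertex of $H$ of degree $d$, and put $B_b:=W(b,U)+\ell_{ab}$ for each neighbor $b$ of $a$ in $H$.
\begin{enumerate}
\item[(i)] If $ab$ is the only tight edge, then $W(a,U)=B_b+c_d+O(\eta)$.
\item[(ii)] If there are exactly two tight edges $ab,ab'$, and $|B_b-B_{b'}|\le1+\theta/2$, then
\begin{align}
W(a,U)&=M_\alpha(B_b,B_{b'})+c_*+O(\eta),\label{eq:junction}\\
g(a,b')-g(a,b)&=(B_{b'}-B_b)/S+O(\eta).\label{eq:diff}
\end{align}
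\end{enumerate}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:first} and~\ref{lem:slack}(iii), each edge that is not tight has initial slope $1+O(\eta)>\theta$.
The least slope $g$ at $a$ is at most $-\theta$, so it belongs to a tight edge, say $ab$.
Lemma~\ref{lem:slack}(i) gives
\begin{equation}
\label{eq:linear}
B_b-W(a,U)=t(a,b)=S(g+1)+O(\eta).
\end{equation}

\emph{Step 1 (One tight edge).}
Equation \eqref{eq:slopes} becomes $\theta+w^d_1g+(1-w^d_1)=O(\eta)$.
With \eqref{eq:linear} this proves (i), for $c_d=S(1+\theta-2w^d_1)/w^d_1$.

\emph{Step 2 (Walking back does not pay).}
In case (ii), let $g'=g(a,b')\ge g$.
If $g'\ge\theta$, then Lemma~\ref{lem:slack}(ii), \eqref{eq:linear} and $g\le-\theta$ give
\[
B_{b'}-B_b=t(a,b')-t(a,b)\ge S(1+\theta)-S(1-\theta)-O(\eta)=1+\theta-O(\eta).
\]
This contradicts the hypothesis.
So $g'<\theta$, and \eqref{eq:linear} also holds with $b',g'$ in place of $b,g$.
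Subtracting the two equations gives \eqref{eq:diff}.

\emph{Step 3 (Two tight edges).}
Write $w_i=w^3_i$. The slopes at $a$ are, in order, $g$, $g'$ and $1+O(\eta)$.
So \eqref{eq:slopes} becomes $\theta+w_1g+w_2g'+w_3=O(\eta)$.
Eliminating $g$ and $g'$ by \eqref{eq:linear},
\[
W(a,U)=\frac{w_1B_b+w_2B_{b'}}{w_1+w_2}+c_*+O(\eta),\qquad c_*=\frac{S(\theta+w_3-w_1-w_2)}{w_1+w_2}.
\]
By \eqref{eq:params}, the weighted mean equals $(1-\alpha)B_b+\alpha(B_b+B_{b'})/2$.
Since $g\le g'$, \eqref{eq:diff} gives $B_b=\min\{B_b,B_{b'}\}+O(\eta)$, and \eqref{eq:junction} follows.
\end{proof}

\begin{remark}[Why no one-way gadget is needed]
An edge of length $L+1$ costs one unit of $W$ more than an edge of length $L$.
By Step~2, undoing a step into the less preferred branch is worthwhile only if at least about $1+\theta$ units are at stake.
When the stake is one unit, the optimal controller therefore accepts the branch it is given.
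\end{remark}

\section{\PSPACE-hardness of covering}
\label{sec:main}

\subsection{From fair bit games to graphs}

Given a start $s$ and a target set $U_0$ in a skeleton, a \emph{tour} is a walk from $s$ that visits all of $U_0$ and has the minimum length $D=\tau(s,U_0)$.
A prefix of a tour is a \emph{fork} if more than one of its one-edge extensions is a prefix of a tour.

\begin{lemma}[A skeleton with prescribed tours]
\label{lem:skeleton}
Let $f:\{0,1\}^N\to\mathbb Z$, with $N\ge1$, be the sum of the outputs of a Boolean circuit.
In polynomial time one can compute a skeleton $H$, a leaf $s$, a set $U_0$ of other leaves, a leaf $s'\in U_0$, a set of marked edges and the number $D$, such that the tours are indexed as $(\gamma_z)_{z\in\{0,1\}^N}$ and:
\begin{enumerate}
\item[(i)] Each $\gamma_z$ has exactly $N$ forks. The $i$th is shared by precisely those $\gamma_{z'}$ with $z'_j=z_j$ for all $j<i$. It has two extensions, one for each value of $z'_i$.
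\item[(ii)] Each tour ends at $s'$, visits each leaf of $U_0\cup\{s\}$ once, and visits no other leaf.
\item[(iii)] The tour $\gamma_z$ crosses marked edges exactly $f(z)$ times, and it can be computed from $z$ in polynomial time.
\end{enumerate}
\end{lemma}

The proof adapts the textbook reduction to Hamiltonian path and is given in Appendix~\ref{app:skeleton}.
Let $G_f$ be the subdivision of this skeleton in which marked edges have length $L+1$ and all other edges have length $L=C_0h$. Define
\[
\Lambda:=DL+|U_0|\,c_1+Nc_*+(D-|U_0|-N)\,c_3.
\]

\begin{proposition}[The walk plays the fair bit game]
\label{prop:simulate}
If $f$ is low-stakes, then in $G_f$
\[
|\theta V(s,U_0)-\Lambda-v_f(\emptyset)|\le\tfrac18.
\]
Moreover, let the first fork end at the vertex $a$ with remaining targets $U$, and let $y_0,y_1$ be the neighbors of $a$ in $G_f$ in the directions $z_1=0$ and $z_1=1$.
If $|v_f(0)-v_f(1)|\ge\frac12$, then $V(y_0,U)-V(y_1,U)$ has the same sign as $v_f(0)-v_f(1)$.
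\end{proposition}

\begin{proof}
\emph{Step 1 (Charges).}
A prefix $\pi$ of a tour ends at some vertex $a$ with some set $U$ of remaining targets. Write $W(\pi)=W(a,U)$.
The edges that extend $\pi$ to a longer prefix of a tour are exactly the tight edges at $(a,U)$.

Charge each step of a tour the length of its edge plus a constant.
The constant is $c_*$ if the step extends a fork, $c_1$ if it departs from a leaf, and $c_3$ otherwise.
Let $P(\pi)$ be the total charge of the steps of $\pi$.
By Lemma~\ref{lem:skeleton}, $P(\gamma_z)=\Lambda+f(z)$.

\emph{Step 2 (Backward induction).}
Let $C'\eta$ bound the error terms in Proposition~\ref{prop:junction}.
Since $D\le2h$ and $\eta=r^{C_0h/4}$, we may fix $C_0$ so that $DC'\eta\le\theta/8$ for all $h$.
Let $y(\pi)$ be the string of bits determined by $\pi$. We claim that
\begin{equation}
\label{eq:induction}
\bigl|W(\pi)+P(\pi)-\Lambda-v_f(y(\pi))\bigr|\le(D-|\pi|)\,C'\eta,
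\end{equation}
where $|\pi|$ is the number of edges of $\pi$.
For a complete tour $W(\pi)=0$, and the left side vanishes.

If $\pi$ has a single extension $\pi'$, then $y(\pi')=y(\pi)$.
By Proposition~\ref{prop:junction}(i), $W(\pi)+P(\pi)$ is within $C'\eta$ of $W(\pi')+P(\pi')$, which gives \eqref{eq:induction}.

Suppose $\pi$ is a fork with extensions $\pi_0,\pi_1$, and let $y=y(\pi)$.
The corresponding quantities $B_0,B_1$ of Proposition~\ref{prop:junction} satisfy $B_i+c_*+P(\pi)=W(\pi_i)+P(\pi_i)$.
By induction,
\begin{equation}
\label{eq:stakes}
\bigl|(B_0-B_1)-(v_f(y0)-v_f(y1))\bigr|\le\theta/4.
\end{equation}
As $f$ is low-stakes, Proposition~\ref{prop:junction}(ii) applies.
It shows that $W(\pi)+P(\pi)$ is within $C'\eta$ of
\[
M_\alpha\bigl(W(\pi_0)+P(\pi_0),\,W(\pi_1)+P(\pi_1)\bigr).
\]
Now \eqref{eq:induction} follows from \eqref{eq:bitgame} and the Lipschitz property of $M_\alpha$.

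\emph{Step 3 (Conclusion).}
The first claim is \eqref{eq:induction} for the prefix with no edges.
For the second, \eqref{eq:stakes} shows that at the first fork $B_0-B_1$ has the sign of $v_f(0)-v_f(1)$ and absolute value at least $\frac14$.
By \eqref{eq:diff}, $W(y_0,U)-W(y_1,U)=(B_0-B_1)/S+O(\eta)$, which has the same sign when $C_0$ is large.
\end{proof}

\subsection{Choosing the next step}

\begin{theorem}[Hardness of the best step]
\label{thm:step}
Under Assumption~\ref{ass:w}, \Best\ is \PSPACE-hard under polynomial-time many-one reductions on undirected graphs of maximum degree three.
\end{theorem}

\begin{proof}
Given $\varphi$, let $f'$ be the payoff of Proposition~\ref{prop:bits} with $k=2$.
Add a new first bit, and define $f(0z)=f'(z)$ and $f(1z)=1$. This is again a sum of two Boolean outputs.
We have $v_f(1)=1$, while $v_f(0)\in[0,\frac12]$ if $\varphi$ is true and $v_f(0)\in[\frac32,2]$ if $\varphi$ is false.
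Together with the low stakes of $f'$, this shows that $f$ is low-stakes.

The graph $G_f$ and the data $a,U,y_0,y_1$ of its first fork can be computed in polynomial time.
By Proposition~\ref{prop:simulate}, $V(y_0,U)<V(y_1,U)$ if and only if $\varphi$ is true.
\end{proof}

\subsection{Approximating the remaining cover time}

Propositions~\ref{prop:bits} and~\ref{prop:simulate} already give a constant gap for \Cost. We enlarge it by placing copies in series.
Let $G_f^q$ consist of $q$ copies of $G_f$, where the leaf $s'$ of each copy but the last is identified with the leaf $s$ of the next.
Its targets are the copies of $U_0$ with the identified vertices removed, so they are still leaves.
Let $V_q$ be the remaining cover time from the first copy of $s$.

\begin{lemma}[Series composition]
\label{lem:series}
There is a constant $C_1$, independent of $f$ and $q$, such that
\[
qV(s,U_0)\le V_q\le q\bigl(V(s,U_0)+C_1\bigr).
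\]
\end{lemma}

The proof is in Appendix~\ref{app:series}.

\begin{theorem}[Hardness of approximation]
\label{thm:cost}
Under Assumption~\ref{ass:w}, fix $\delta\in(0,1)$.
Given an instance of \Cost\ on an undirected $n$-vertex graph of maximum degree three, it is \PSPACE-hard to distinguish $V(x,U)<C$ from $V(x,U)\ge C+n^{1-\delta}$.
\end{theorem}

\begin{proof}
Take $C_1$ to be a positive integer, and let $f$ be the payoff of Proposition~\ref{prop:bits} with $k=2C_1+3$.
Let $n_0$ be the number of vertices of $G_f$, and let $q=n_0^{\lceil1/\delta\rceil}$.
Then $G_f^q$ has $n\le qn_0$ vertices, so $q\ge n^{1-\delta}$. Set
\[
C:=q\Bigl(\frac{\Lambda+k/4+1/4}{\theta}+C_1\Bigr).
\]
If $\varphi$ is true, Proposition~\ref{prop:simulate} and Lemma~\ref{lem:series} give $V_q<C$.
If $\varphi$ is false, they give
\[
V_q-C\ge q\Bigl(\frac{k/2-3/8}{\theta}-C_1\Bigr)\ge q\ge n^{1-\delta}.\qedhere
\]
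\end{proof}

\begin{corollary}[The two standard walks]
For every fixed rational $\eps\in(0,1)$, \Best\ and \Cost\ for the $\eps$-TBRW are \PSPACE-complete on undirected graphs, even with maximum degree three.
For the choice random walk, both problems are \PSPACE-hard on the same class of graphs.
\end{corollary}

\begin{proof}
Hardness follows from Theorems~\ref{thm:step} and~\ref{thm:cost} and Example~\ref{ex:walks}.
\citet[Section~5]{haslegrave2022} show that both problems for the $\eps$-TBRW lie in \PSPACE\ for directed graphs, and undirected graphs are a special case.
\end{proof}

\begin{remark}[Sharpness and scope]
\label{rem:scope}
For the $\eps$-TBRW on bounded-degree graphs, $V(x,U)\le n^{1+o(1)}$ \citep{bukh2026}.
So the gap in Theorem~\ref{thm:cost} cannot be raised to $n^{1+\delta}$.
Our instances use the freedom, given by the definition of the two problems, to declare part of the graph already visited.
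We make no claim about the special case in which only the starting vertex has been visited.
\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{Controlled random walks.}
\citet{azar1996} introduce the biased walk and solve its hitting and long-run average problems as Markov decision processes.
\citet{georgakopoulos2022} study the choice random walk and prove that its covering problem is \NP-hard.
The closest work is that of \citet{haslegrave2022}, described in Section~\ref{sec:intro}.
The idea of stretching the edges of a Hamiltonian path instance, so that the walk must follow a shortest tour, comes from the \NP-hardness proofs in these two papers.
It corresponds to our Lemma~\ref{lem:first}. Our \PSPACE-hardness comes from the constant-order term of the cover time, which Proposition~\ref{prop:junction} identifies.
For upper bounds on controlled cover times, see \citet{olesker2024}, \citet{bukh2026} and \citet{tung2026}.

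\paragraph{Probability floors.}
\citet{akash2026} absorb a floor into the payoff matrix in order to learn fair equilibria of zero-sum games from bandit feedback. They do not consider walks or computational hardness.
Games with such floors go back to \citet{selten1975}.
The maximizing version of $M_\alpha$ appears in \citet{haslegrave2022} as the one-step operator of the walk.
The bit strings that a player can produce in a fair bit game are the sources of \citet{santha1986}.

\paragraph{Games against nature.}
\citet{papadimitriou1985} shows that games alternating between free and random moves capture \PSPACE.
The protocol in Lemma~\ref{lem:ip} builds on \citet{lund1992}.
Proof systems for \PSPACE\ were used to show hardness of approximating stochastic optimization problems by \citet{condon1997}.
Proposition~\ref{prop:bits} follows that approach in a setting where no move is fully free or fully random.

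\section{Conclusion and future directions}

Optimal covering by a controlled random walk is \PSPACE-hard on undirected graphs of maximum degree three, as is approximating its cost within an additive $n^{1-\delta}$.
The reason is that the probability floor on single steps reappears as a floor on the choice between equally short tours.

Two questions remain. The first is whether the same hardness holds when only the starting vertex has been visited (Remark~\ref{rem:scope}).
The long edges would then have to be covered too, so a different construction is needed.
The second is whether approximation within some constant factor is \PSPACE-hard.
Our edges must be longer than the skeleton is large, which makes the relative gap tend to zero.

\appendix

\section{Proof of Lemma~\ref{lem:skeleton}}
\label{app:skeleton}

We use the directed Hamiltonian path gadget presented by \citet{sipser2013} and the vertex splitting of \citet{karp1972}.
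We add weights so that each input has exactly one optimal path.

\paragraph{Clauses.}
We may assume that all gates are NAND gates and that the outputs are distinct gates.
Introduce a variable for each input and each gate.
For a gate $o=\mathrm{NAND}(u,u')$, add three new variables $e_{00},e_{01},e_{10}$ and the clauses
\[
\{e_{00},e_{01},e_{10},\bar o\},\qquad\{\bar u,e_{10},\bar o\},\qquad\{\bar u',e_{01},\bar o\}.
\]
Call an assignment \emph{exact} if each clause has exactly one true literal.
In an exact assignment, the four ways to satisfy the first clause force $(u,u')=(0,0),(0,1),(1,0),(1,1)$ respectively.
So every input $z$ extends to a unique exact assignment, and in it each gate has its correct value.
Number the variables $\xi_1,\dots,\xi_I$, with the $N$ inputs first and in order. Let $J$ be the number of clauses.

\paragraph{A weighted digraph.}
Take vertices $p_0,\dots,p_I$ and $\kappa_1,\dots,\kappa_J$.
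For each variable $\xi_i$, take a row $a_{i,0},\dots,a_{i,3J+2}$, with arcs in both directions between consecutive vertices.
Add the \emph{true arc} $p_{i-1}\to a_{i,0}$, the \emph{false arc} $p_{i-1}\to a_{i,3J+2}$, and arcs from both ends of the row to $p_i$.
If clause $j$ contains $\xi_i$, add the \emph{detour} $a_{i,3j-1}\to\kappa_j\to a_{i,3j}$.
If it contains $\bar\xi_i$, add the detour $a_{i,3j}\to\kappa_j\to a_{i,3j-1}$.
The vertices $a_{i,3j+1}$, for $0\le j\le J$, are \emph{separators}. Each is adjacent only to its two neighbors in the row.

The weight of the true arc of $\xi_i$ is the number of clauses containing $\xi_i$, and the weight of its false arc is the number containing $\bar\xi_i$.
All other arcs have weight zero. Thus every weight is at most $J$.

A Hamiltonian path must start at $p_0$ and end at $p_I$. We claim that it passes through each $\kappa_j$ by a detour.
Suppose it uses the first arc of a detour $a\to\kappa_j\to a'$ but not the second.
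Then the predecessor of $a'$ is the separator next to $a'$, and so the successor of $a'$ is $a$.
The separator next to $a$ is therefore neither the predecessor nor the successor of $a$.
It has only one other neighbor, which is impossible for an interior vertex of a path.

Replacing each detour by the corresponding row arc leaves a path that runs through every row from one end to the other.
Hence Hamiltonian paths correspond bijectively to pairs consisting of an assignment and a choice of one true literal in each clause.
The weight of the path is the total number of true literals in all clauses.
This is at least $J$, with equality if and only if the assignment is exact.

So there is one minimum-weight Hamiltonian path for each $z$, and it takes the detour of every true literal.
For $i\le N$, its part up to $p_{i-1}$ depends only on $z_1,\dots,z_{i-1}$, and its next arc records $z_i$.

\paragraph{An undirected graph.}
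Replace each vertex $u$ by a path $u^-u^0u^+$ with edges of weight zero.
Replace each arc $u\to u'$ by an edge from $u^+$ to $u'^-$ of the same weight.
The resulting graph $K$ is connected and has maximum degree at most $5$.
Its vertices $p_0^-$ and $p_I^+$ are leaves, so they are the ends of every Hamiltonian path.
Such a path uses both edges at every $u^0$. Starting from $p_0^-$, it therefore traverses every triple in the order $u^-,u^0,u^+$.
So the Hamiltonian paths of $K$ correspond to those of the digraph, with the same weights.

\paragraph{The skeleton.}
For each vertex $u$ of $K$, take a complete binary tree of depth $3$ and attach a new leaf $\hat u$ to its root.
Call the eight vertices at distance $4$ from $\hat u$ the \emph{ports} of $u$.
For each edge $uu'$ of weight $\omega$, join an unused port of $u$ to an unused port of $u'$ by a \emph{link}, a path with $J+1+\omega$ edges.
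Finally, attach a new leaf to every vertex of degree $2$. This is $H$.
Let $s$ and $s'$ be the leaves $\hat u$ for $u=p_0^-$ and $u=p_I^+$, and let $U_0$ consist of all leaves $\hat u$ other than $s$.
For each output variable, mark one edge on the link of its true arc.

If $uu'$ is an edge of weight $\omega$, the direct path from $\hat u$ to $\hat u'$ has length $J+9+\omega\le2J+9$.
Any other path between two leaves of the form $\hat u$ crosses at least two links, so it has length at least $2J+10$.

Consider a walk from $s$ that visits all of $U_0$, and list $s$ and the targets in order of first visit.
If this order is not a Hamiltonian path of $K$, the walk has length at least $|U_0|(J+9)+J+1$.
If it is a Hamiltonian path of weight $\omega$, the walk has length at least $|U_0|(J+9)+\omega$, with equality only for the concatenation of the direct paths.
So $D=|U_0|(J+9)+J$, and the tours are these concatenations for the minimum-weight Hamiltonian paths.

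Properties (ii) and (iii) follow at once.
For (i), suppose that $z$ and $z'$ first differ in position $i$.
Their tours agree up to the leaf $\hat u$ for $u=p_{i-1}^+$, and then head for two different ports of $u$.
They separate at a vertex of the tree of $u$ that depends only on $i$. These separations are exactly the forks. \qed

\section{Proof of Lemma~\ref{lem:series}}
\label{app:series}

\paragraph{Lower bound.}
Fix a strategy on $G_f^q$ and one copy of $G_f$, and record only the steps along edges of that copy.
The walk first enters the copy at $s$. Whenever it leaves through $s$ or $s'$, it can return only through the same vertex.
These two vertices are leaves of $G_f$, where the step is forced.
So the recorded steps form a controlled walk on $G_f$ from $s$, with the rest of the process acting as private randomness.
This walk visits all of $U_0$, since $s'$ is either a target or lies on the way to later targets.
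Its expected length is therefore at least $V(s,U_0)$. Summing over the copies gives the lower bound.

\paragraph{A strategy for one copy.}
In $G_f$, run the optimal strategy from $s$ for the targets $U_0$, followed by the optimal strategy for the single target $s'$.
By Lemma~\ref{lem:first}, each phase takes expected time $O(hL)$, and for the second phase this holds from any leaf.
We show that the combined strategy has expected length $V(s,U_0)+O(1)$, and that it makes $O(1)$ departures from $s$ and $s'$ in expectation.

An \emph{attempt} starts with a step from a skeleton vertex $a$ into a subdivided edge $ab$, and lasts until the walk is next at $a$ or $b$. It \emph{succeeds} if it ends at $b$.
By the gambler's ruin formula, if the first $j$ interior vertices prefer the direction of $a$, the attempt succeeds with probability at most $r^j$.
If all interior vertices prefer the direction of $b$, it succeeds with probability at least $1-r$.

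By Lemmas~\ref{lem:rec}, \ref{lem:slack}(iii) and~\ref{lem:first}, an attempt on an edge that is not tight succeeds with probability $O(\eta)$.
The expected number of attempts is $O(hL)$.
So, except with probability $O(hL\eta)$, the successful attempts of the first phase form a tour.
In that case the first phase ends at $s'$ and the second is empty.
The second phase therefore has expected length $O(h^2L^2\eta)=O(1)$.

Now let $a\in\{s,s'\}$.
While $a$ is not a target, its slope is $-\theta$ by \eqref{eq:slopes}.
By Lemma~\ref{lem:rec}, every interior vertex of its edge then prefers the direction away from $a$.
Attempts toward $a$ thus succeed with probability at most $r^{L-1}$, and attempts from $a$ succeed with probability at least $1-r$.
The walk reaches $a$ as a target at most twice, so the expected number of successful attempts toward $a$ is at most $2+O(hLr^{L-1})=O(1)$.
Each of these, and the start at $s$, is followed by at most $S$ departures from $a$ in expectation until one succeeds.
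This proves the bound on departures.

\paragraph{Upper bound.}
In $G_f^q$, run this strategy in each copy in turn.
When it calls for a departure from an identified vertex, prefer the neighbor inside the current copy.
If the walk steps outside instead, return to the identified vertex as fast as possible and try again.

The part of $G_f^q$ on the outer side, with the identified vertex as a leaf, is a subdivision of a skeleton with all lengths at least $L$.
Lemma~\ref{lem:bounded}, applied with that leaf as the only target, bounds the expected return time by $12/\theta$.
Each try enters the current copy with probability more than $\frac12$, so each departure costs $O(1)$ extra steps in expectation.
Each copy is therefore completed, ending at its vertex $s'$, in expected time $V(s,U_0)+O(1)$. \qed

\end{document}
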